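# The order of smoothing and isotonization in monotone regression with two or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth monotone regression estimate can be obtained by isotonizing a kernel estimate or by smoothing the isotonic least squares fit. With one predictor and a positive slope, the two methods are known to be first order equivalent. We study the second method for $d\ge2$ predictors with a smooth positive density on a cube and normal errors, measuring accuracy away from the boundary. Over the increasing functions with bounded derivatives up to order two, its best mean integrated squared error is $n^{-4/(4d-1)}$, up to logarithmic factors. The lower bound allows any data-dependent centred probability kernel of small support. Thus for every $d\ge2$ the method misses the rate $n^{-4/(d+4)}$, which is attained by smoothing first. For a fixed function with positive partial derivatives, we prove first order equivalence to the kernel estimate and asymptotic normality if $d=2$ and the variance is Lipschitz, or if $d=3$, the variance is constant and the predictors are independent. For every $d\ge4$ there is such a function for which the equivalence fails.

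AMS Subject Classification: 62G08, 62G20

Keywords and Phrases: multivariate isotonic regression, kernel smoothing, order restricted inference, rates of convergence, asymptotic normality

## 1 Introduction

A regression function which is known to increase in each argument is often also believed to be smooth. In the model

$$Z_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with a $d$-dimensional predictor, an estimate with both properties is usually built from a smoothing step and an isotonization step. One has to decide which step comes first.

For $d=1$ and a positive slope the decision has no first order consequences. Friedman and Tibshirani (1984) smooth first, and Mukerjee (1988) isotonizes first. Mammen (1991) proved that both orders give estimates which are asymptotically equivalent to the unconstrained kernel estimate. Smoothed isotonic estimates have since become a standard tool [see Groeneboom and Jongbloed (2014)].

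For $d\ge2$, smoothing first is well understood. Dette and Scheder (2006) rearrange a kernel estimate successively in each coordinate and show that its limit distribution does not change. Chernozhukov et al. (2009) prove that rearrangement never increases the $L^p$-error, and Westling et al. (2020) study isotonic projection of an initial estimate.

The other order is also used [see, e.g., Kuosmanen et al. (2026) for a piecewise linear version], but we know of no published counterpart of Mammen's theorem for it. The multivariate isotonic fit has worst case squared risk $n^{-1/d}$ up to logarithms [see Chatterjee et al. (2018) and Han et al. (2019)]. This does not say how much of the error can be removed by smoothing. The limit theory of Han and Zhang (2020) concerns the block estimate of Fokianos et al. (2020), which differs from the least squares fit when $d\ge2$. Systematic errors which survive averaging have been analysed for $d=1$ by Banerjee et al. (2019) and Dai et al. (2020).

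The present paper shows that the order of the two steps matters for every $d\ge2$. We assume normal errors and a smooth positive design density, and we measure errors on an interior cube.

Our first result determines the best uniform rate of the smoothed isotonic fit over increasing functions with bounded derivatives up to order two. In squared error it is $n^{-4/(4d-1)}$, up to logarithms. For two predictors this is $n^{-4/7}$, whereas smoothing first gives $n^{-2/3}$. Our other results concern a fixed function with positive partial derivatives. Here Mammen's equivalence extends to $d=2$ for a Lipschitz variance, and to $d=3$ for a constant variance and independent predictors. It fails for some such function in every dimension $d\ge4$, and for $d\ge5$ the optimal rate is lost as well.

The estimate is defined in Section 2, and the main results are stated in Section 3. Section 4 describes the regression functions behind the lower bounds. All proofs are in the Appendix.

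## 2 The smoothed isotonic estimate

Let $d\ge2$, $Q=[0,1]^d$ and $Q_0=[0.1,0.9]^d$. Points are ordered coordinatewise, and *increasing* means nondecreasing in every argument. Throughout, the pairs $(X_i,\varepsilon_i)$ in (1.1) are i.i.d., and $\varepsilon_i$ is standard normal and independent of $X_i$. The predictor has a positive density $f\in C^2(Q)$. The function $\sigma$ is measurable and bounded away from $0$ and $\infty$. The kernel $K\in C^2(\mathbb R^d)$ is a symmetric probability density with support in $[-1,1]^d$, and $K_h=h^{-d}K(\cdot/h)$.

- **Step 1** *(isotonization)*. Let $\hat m$ minimize $\sum_i(Z_i-g(X_i))^2$ over all increasing functions $g$ on $\mathbb R^d$. Only the values $\hat m(X_i)$ are determined. We allow any measurably chosen increasing extension with values between $\min Z_i$ and $\max Z_i$.

- **Step 2** *(smoothing)*. Put
$$\tilde m_h(x)=(K_h*\hat m)(x)=\int K_h(x-y)\hat m(y)\,dy.\tag{2.1}$$

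For every sample, $\tilde m_h$ is increasing and as smooth as $K$. We compare it with

$$\bar m_h(x)=(K_h*m)(x)+\frac1n\sum_{i=1}^nK_h(x-X_i)\frac{\sigma(X_i)\varepsilon_i}{f(X_i)},\tag{2.2}$$

which is the leading term of the unconstrained local linear estimate [see Ruppert and Wand (1994)]. We write

$$\Delta_n(x)=\tilde m_h(x)-\bar m_h(x).$$

First order equivalence means that $\Delta_n$ is negligible relative to $(nh^d)^{-1/2}$.

The lower bounds hold for a larger family of smoothers. Let $\mathcal K$ be the set of all probability measures with mean zero and support in $[-0.01,0.01]^d$. The functions $H*\hat m$ with $H\in\mathcal K$ include $\hat m$ itself, all $\tilde m_h$ with $h\le0.01$, and estimates with a different small bandwidth for each coordinate.

We use the notation

$$N=n^{1/d},\qquad G(p)=(p_1\cdots p_d)^{1/d},\qquad L=(\log n)^{d+3},\qquad \lambda=\begin{cases}\log n,&d=2,\\ 1,&d\ge3.\end{cases}$$

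**Remark 2.1.** The following heuristic explains the results. If an increasing function has gradient $p$, it varies by about $G(p)/N$ on a box with sides $G(p)/(Np_j)$. Such a box contains about one observation. On each box the function can be moved by this amount towards the data without losing monotonicity. Least squares therefore rewards functions $g$ for which $G(\nabla g)$ is large on average. Since $G$ is concave, the fit tends to even out its slopes, and this tendency is strongest where one slope is close to zero. The resulting error is systematic, so Step 2 does not remove it.

## 3 Asymptotic theory

Let $\mathcal M$ be the class of increasing $m\in C^2(Q)$ whose partial derivatives of order $0$, $1$ and $2$ are bounded in absolute value by $1$.

**Theorem 3.1.** *Let $d\ge2$ and let the assumptions of Section 2 hold. There is a constant $\gamma=\gamma(d)$ with the following properties.*

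*(i) If $h=Ln^{-1/(4d-1)}$, then for all large $n$*
$$\sup_{m\in\mathcal M}\ \sup_{x\in Q_0}E\big(\tilde m_h(x)-m(x)\big)^2\le(\log n)^{\gamma}\,n^{-4/(4d-1)}.$$

*(ii) There are functions $m_n\in\mathcal M$ with positive partial derivatives such that, under $m=m_n$ and with probability tending to one,*
$$\inf_{H\in\mathcal K}\int_{Q_0}(H*\hat m-m_n)^2\ge(\log n)^{-\gamma}\,n^{-4/(4d-1)}.$$

**Remark 3.2.** The infimum in (ii) is taken after the data have been seen. It therefore covers cross validation and any other rule for choosing a member of $\mathcal K$.

In contrast, local polynomial estimates have integrated squared error $O_p(n^{-4/(d+4)})$ on $Q$, uniformly over $\mathcal M$ [see Stone (1982)]. Successive rearrangement, in the unsmoothed form of Dette and Scheder (2006, Theorem 2.4), does not increase this error [see Chernozhukov et al. (2009), Proposition 2]. Since $4d-1>d+4$ for $d\ge2$, smoothing first is better by a power of $n$.

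We now fix the regression function. Call $m$ *regular* if $m\in C^2(Q)$ and all its first partial derivatives are positive on $Q$.

**Theorem 3.3.** *Let the assumptions of Section 2 hold, let $m$ be regular, and let $h\asymp n^{-1/(d+4)}$. Assume that either*

*(a) $d=2$ and $\sigma$ is Lipschitz continuous, or*

*(b) $d=3$, $\sigma$ is constant, and the components of $X_i$ are independent.*

*Then $\sup_{x\in Q_0}nh^dE\Delta_n^2(x)\to0$. Consequently, for every $x\in Q_0$,*
$$\sqrt{nh^d}\Big(\tilde m_h(x)-m(x)-\frac{h^2}2\int u^T\nabla^2m(x)u\,K(u)\,du\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\sigma^2(x)}{f(x)}\int K^2\Big).$$

For $d=2$ this is the limit obtained by Dette and Scheder (2006, Remark 3.6) for the opposite order of the steps. The next result shows that the restriction on the dimension cannot be removed.

**Theorem 3.4.** *Let $d\ge4$ and let the assumptions of Section 2 hold.*

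*(i) There are a regular $m\in\mathcal M$ and a constant $c>0$ such that, for $h\asymp n^{-1/(d+4)}$ and with probability tending to one,*
$$\int_{Q_0}\Delta_n^2\ge cn^{-2/d}\qquad\text{and}\qquad\inf_{H\in\mathcal K}\int_{Q_0}(H*\hat m-m)^2\ge cn^{-2/d}.$$

*(ii) Suppose that $\sigma$ is constant and the components of $X_i$ are independent. If $m$ is regular and $h=n^{-1/(2d)}$, then for some $\gamma=\gamma(d)$ and all large $n$*
$$\sup_{x\in Q_0}E\big(\tilde m_h(x)-m(x)\big)^2\le(\log n)^\gamma n^{-2/d}.$$

**Remark 3.5.** The quantity $n^{-2/d}$ equals $n^{-4/(d+4)}$ for $d=4$ and is of larger order for $d\ge5$. Hence, for independent predictors, constant variance and $h\asymp n^{-1/(d+4)}$, the relation $nh^d\int_{Q_0}\Delta_n^2=o_p(1)$ holds for all regular $m$ if and only if $d\le3$. We do not know whether Theorem 3.3(b) extends to dependent predictors or nonconstant variance. We have not optimized the logarithmic factors.

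## 4 A least favourable example

Both lower bounds come from functions which rise like a shallow staircase in one coordinate. They are suggested by model (4.6) of Dette and Scheder (2006), which is flat in one direction on part of the square.

Fix a smooth probability density $\beta$ with support in $(0,1)$. For $0<\eta\le1/2$ define $\tau$ by $\tau(0)=0$, $\tau(t+1)=\tau(t)+1$ and
$$\tau'(t)=\eta+(1-\eta)\eta^{-1}\beta(t/\eta),\qquad0\le t\le1.$$
Then $\tau'=\eta$ on $[\eta,1]$. Moreover, $\eta\le\tau'\le C/\eta$, $|\tau''|\le C/\eta^2$ and $|\tau(t)-t|\le1$ everywhere. For $0<\ell\le1$ put $a=\eta^2\ell$ and

$$m(x)=c_0\Big\{\sum_{j<d}x_j+a\ell\,\tau(x_d/\ell)+\sum_{j\le d}(x_j-\tfrac12)_+^3\Big\}.\tag{4.1}$$

This function is regular. We fix $c_0\le1$, independently of $\eta$ and $\ell$, so that $m\in\mathcal M$. On $[0,\frac12]^d$ the isotonic fit distorts the staircase, and light smoothing leaves the distortion in place. The cubic terms ensure that heavier smoothing produces a bias on $[\frac12,1]^d$.

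**Proposition 4.1.** *Under the assumptions of Section 2 there are constants $\eta_0,\ell_0,c>0$ with the following property. Let $\eta=\eta_0\lambda^{-d}$, and let $\ell=\ell_n$ satisfy $1/(5\ell)\in\mathbb N$ and*
$$L\eta^{-2}n^{-1/(4d-1)}\le\ell\le\ell_0\eta.\tag{4.2}$$
*Then for the function (4.1), with probability tending to one,*
$$\inf_{H\in\mathcal K}\int_{Q_0}|H*\hat m-m|\ge c\,n^{-1/d}\,\ell^{1/d-2}.$$

The smallest permitted $\ell$ gives Theorem 3.1(ii). A fixed $\ell$ gives Theorem 3.4(i).

## 5 Appendix: Proofs

The sample size is always assumed to be large. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a power of $\log n$ whose exponent depends only on $d$. All three may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$, uniformly in the deterministic parameters involved. Since $|\hat m|\le\max|Z_i|$, such complements are negligible in all moment bounds below.

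Boxes have sides parallel to the axes, $|S|$ is the volume of $S$, and $B(x,h)=x+[-h,h]^d$. Put
$$e_i=\sigma(X_i)\varepsilon_i,\qquad v=\hat m-m,\qquad r_i=Z_i-\hat m(X_i)=e_i-v(X_i).$$
We identify functions with their values at the design points and write $\langle\xi,u\rangle_S=\sum_{X_i\in S}\xi_iu(X_i)$. The index is omitted for $S=Q$.

We need two classical facts [see Robertson et al. (1988), Chapter 1]. First,
$$\langle r,w-\hat m\rangle\le0\quad\text{for every increasing }w.\tag{5.1}$$
Secondly, $\hat m(X_i)=\min_V\max_U\mathrm{Av}(U\cap V)$. Here $U$ and $V$ range over the upper and lower sets containing $X_i$, and $\mathrm{Av}$ is the average of the responses in a set.

### 5.1 Auxiliary results

Lemmas 5.1–5.5 use no smoothness of $f$ or $\sigma$, only bounds $1/A\le f,\sigma\le A$. The first is a version of known bounds for lower layers [see Dudley (2014) and Han et al. (2019)]. We prove the form that is needed here.

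**Lemma 5.1.** *Let $(X_i,\xi_i)$ be i.i.d. and $0<\nu\le n$. Assume that $nE[|\xi_1|^kI\{X_1\in S\}]\le k!\,C^k\nu|S|$ for all $k\ge1$ and all Borel sets $S$. Then w.o.p., for all boxes $B\subset Q$ and all bounded increasing $u$ on $B$,*
$$\big|\langle\xi,u\rangle_B-E\langle\xi,u\rangle_B\big|\le C\lambda\,(\nu|B|+\log^6n)^{1-1/d}\sup_B|u|.$$
*The expectation is computed for fixed $u$.*

**Proof.** By integration over level sets it suffices to treat indicators of upper sets $U$. Assume first that the corners of $B$ lie in $n^{-1}\mathbb Z^d$. Put $w=\nu|B|+\log^6n$, and choose $k$ with $2^{kd}\le w<2^{(k+1)d}$.

Divide $B$ into $2^{jd}$ congruent cells. Let $U_j$ be the union of the cells contained in $U$, let $\bar U_j$ be the union of those meeting $U$, and put $U_{-1}=\emptyset$. Each diagonal of the array contains at most one cell of $\bar U_j\setminus U_j$. Hence $|\bar U_j\setminus U_j|$ and $|U_j\setminus U_{j-1}|$ are at most $C2^{-j}|B|$. Each two-dimensional slice of $U_j$ or $\bar U_j$ is determined by a lattice path, so there are at most $\exp(C2^{j(d-1)})$ such sets.

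By Bernstein's inequality, the centred sum of the $\xi_i$, or of the $|\xi_i|$, over a fixed set $S$ exceeds $C(\sqrt{\nu|S|t}+t)$ in absolute value with probability at most $2e^{-t}$. Apply this to the sets $U_j\setminus U_{j-1}$ and $\bar U_j\setminus U_j$ with $t_j=C2^{j(d-1)}+\log^2n$. A union bound over sets, levels and boxes shows that w.o.p. the centred sum over $U\cap B$ is bounded by
$$C\sum_{j=0}^k\big(\sqrt{w2^{-j}t_j}+t_j\big)+Cw2^{-k}\le C\lambda w^{1-1/d}.$$
The term $Cw2^{-k}$ bounds the mean of $\sum|\xi_i|$ over $\bar U_k\setminus U_k$.

An arbitrary box differs from a grid box within $2d$ grid slabs of thickness $1/n$. W.o.p. the sum of the $|\xi_i|$ over every such slab is at most $C\log^2n$. ∎

Let $\Omega_n$ be the event that this bound holds with $\nu=n$ for $\xi_i=1$ and for $\xi_i=e_i$. It does not depend on $m$. A single observation contributes $O(\log n)$ w.o.p. Hence, after enlarging $C$, the event $\Omega_n$ also holds w.o.p. conditionally on $X_1=x$, uniformly in $x$.

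Call a pair $p\in(0,\infty)^d$, $\delta>0$ *admissible* if $LG(p)/N\le\delta^2\le1$. Define
$$\mathcal E(S,\delta)=\sup\big\{|\langle e,u\rangle_S|:\ |u|\le\delta\text{ on }S,\ m+u\text{ increasing on }S\big\}.$$
This quantity is subadditive over partitions of $S$.

**Lemma 5.2.** *Let $m\in C^1(Q)$ be increasing and let $(p,\delta)$ be admissible. The following hold on $\Omega_n$.*

*(a) If the box $\prod_j[x_j-\delta/p_j,x_j+\delta/p_j]$ lies in $Q$ and $\nabla m\le p$ on it, then $|v(x)|\le\delta$.*

*(b) If a box $B\subset Q$ has sides of length at least $\delta/p_j$ and $\nabla m\le p$ on it, then $\mathcal E(B,\delta)\le C\lambda N^{d-1}G(p)|B|$.*

**Proof.** (a) Put $t_j=\delta/(4dp_j)$ and $b=x+2t$. Then $m(b)\le m(x)+\delta/2$ and $(n\prod t_j)^{1/d}\ge L/(4d\delta)$. On $\Omega_n$ the box $[x,x+t]$ therefore contains a design point $X_i$. Let $U$ be an upper set containing $X_i$, and put $S=U\cap[0,b]$. Then $S\supset[x+t,b]$, so $|S|\ge\prod t_j$.

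Cut the $j$th axis at the points $b_j-2^k/n$, $k\ge0$. This divides $[0,b]$ into $O(\log^dn)$ boxes. A box containing a point $y\in S$ has volume at most $\max\{|[y,b]|,1/n\}\le|S|$. Summing the bounds of Lemma 5.1 over these boxes gives
$$|\langle e,1\rangle_S|+\big|\#\{i:X_i\in S\}-nP(X_1\in S)\big|\le C(\log n)^{d+1}(n|S|)^{1-1/d}.$$
Thus $S$ contains at least $n|S|/(2A)$ design points, and their average error is at most $C(\log n)^{d+1}\delta/L\le\delta/2$. The min-max formula with $V=[0,b]$ yields
$$\hat m(x)\le\hat m(X_i)\le m(b)+\delta/2\le m(x)+\delta.$$
The lower bound is symmetric.

(b) Divide $B$ into cells $S$ with sides between $\delta/p_j$ and $2\delta/p_j$. On each cell, $u=(m+u)-m$ can be written as a difference of two increasing functions bounded by $C\delta$. Moreover $n|S|\ge(N\delta/G(p))^d\ge\log^6n$. The cell therefore contributes at most $C\lambda\delta(n|S|)^{1-1/d}\le C\lambda N^{d-1}G(p)|S|$. ∎

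The proof of (b) applies to any $\xi_i$ as in Lemma 5.1 with $E[\xi_i\mid X_i]=0$. The factor $N^{d-1}$ is then replaced by $\nu^{1-1/d}$, provided that $\nu\prod_j(\delta/p_j)\ge\log^6n$.

The next lemma localizes (5.1).

**Lemma 5.3.** *Let $m$ be increasing and let $B'\subset B\subset Q$ be closed boxes. Assume that $|v|\le\delta$ on $B$, and that $|m(y)-m(y')|\ge2\delta$ for all comparable points $y\in\partial B$ and $y'\in B'$.*

*(a) If $w'$ is increasing on $B'$ and $|w'-m|\le\delta$ on $\partial B'$, then*
$$\langle r,w'-\hat m\rangle_{B'}\le2\mathcal E(B\setminus B',\delta)+\delta^2\,\#\{i:X_i\in B\setminus B'\}.$$

*(b) If $g$ vanishes outside the interior of $B'$ and $m+g$ is increasing, then $\langle r,g\rangle\le2\mathcal E(B,\delta)$.*

**Proof.** (a) Put
$$w^-(x)=\sup\{w'(y):y\in B',\,y\le x\},\qquad w^+(x)=\inf\{w'(y):y\in B',\,y\ge x\}.$$
The function $w=\min\{w^+,\max\{w^-,\hat m\}\}$ is increasing and equals $w'$ on $B'$.

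Let $x\notin B'$ and $y\in B'$ with $y\le x$. The segment from $y$ to $x$ meets $\partial B'$ at a point $y'$, and $w'(y)\le m(y')+\delta\le m(x)+\delta$. If $x\notin B$, the segment also meets $\partial B$ at a point $y''\ge y'$, and
$$m(y')+\delta\le m(y'')-\delta\le\hat m(y'')\le\hat m(x).$$
The symmetric statements hold for $w^+$. Hence $w=\hat m$ outside $B$, and $v'=w-m$ satisfies $|v'|\le\delta$ on $B\setminus B'$. By (5.1),
$$\langle r,w'-\hat m\rangle_{B'}\le\langle e-v,v-v'\rangle_{B\setminus B'}.$$
Since $-v(v-v')\le\delta^2$ on $B\setminus B'$, the assertion follows.

(b) Use the same construction with $w'=m$. Now $w^-\le m\le w^+$, so $v'=w-m$ lies between $0$ and $v$ everywhere. The function $w+g$ equals $m+g$ on $B'$ and equals $w$ outside the interior of $B'$. It is therefore increasing along every line parallel to an axis. By (5.1),
$$\langle r,g\rangle\le\langle e-v,v-v'\rangle_B\le\langle e,v-v'\rangle_B\le2\mathcal E(B,\delta).\qquad∎$$

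We record two consequences. Put $\delta_0=LN^{-1/2}$. Suppose that $1/A\le\partial_jm\le A$ on $B(x,3h)\subset Q$ and that $h\ge2A\delta_0$. Apply Lemmas 5.2 and 5.3(b) with $B'=B(x,h)$, $B=B(x,2h)$, $\delta=\delta_0$ and $g=\pm ch\varphi$. On $\Omega_n$ we obtain
$$|\langle r,\varphi\rangle|\le C\lambda(Nh)^{d-1}\tag{5.2}$$
for all $\varphi$ with support in $B(x,h)$ and Lipschitz constant at most $A/h$.

Next let $m\in C^1(Q)$ be any increasing function with $\partial_jm\le A$, and put
$$\varphi(y)=K\big((x-y)/h\big)/f(y).\tag{5.3}$$
From (2.1), (2.2) and $v=e-r$ we get
$$\Delta_n(x)=-\frac{\langle r,\varphi\rangle}{nh^d}+T,\qquad T=\frac{n\int\varphi vf-\langle\varphi,v\rangle}{nh^d}.\tag{5.4}$$
Apply Lemma 5.1 with $\xi_i=\varphi(X_i)$ to the functions $\hat m-m(x)$ and $m-m(x)$ on $B(x,h)$. This gives, w.o.p.,
$$|T|\le\frac{C\lambda}N\Big(1+\frac1h\sup_{B(x,h)}|v|\Big).\tag{5.5}$$

### 5.2 Proof of Proposition 4.1

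The constants $c,C$ in this proof do not depend on $\eta_0$ or $\ell_0$. These two numbers are chosen sufficiently small. Put
$$B=[0.2,0.4]^d,\qquad B'=[0.25,0.35]^d,\qquad B''=[0.28,0.32]^d,\qquad\delta=\eta a\ell=\eta^3\ell^2.$$

*Functions close to the staircase can fit little noise.* By (4.2), the pair $((1,\dots,1,p_d),\delta)$ is admissible whenever $0<p_d\le\ell$. On $[0,\frac12]^d$ we have $\partial_dm\le Ca/\eta\le\ell$. Lemma 5.2(a) with $p_d=\ell$ gives $|v|\le\delta$ on $B$, on the event $\Omega_n$.

Split each period of the staircase in $B$ into a steep slab of thickness $\eta\ell$ and a shallow slab of thickness $(1-\eta)\ell$. Apply Lemma 5.2(b) with $p_d=Ca/\eta$ to the former and with $p_d=2\eta a$ to the latter. We obtain
$$\mathcal E(B,\delta)\le C\lambda N^{d-1}\big\{\eta(a/\eta)^{1/d}+(\eta a)^{1/d}\big\}\le C\eta_0^{1/d}N^{d-1}a^{1/d}.\tag{5.6}$$

*Functions close to a linear function can fit more noise.* Fix a smooth function $\omega$ with values in $[0,1]$ and support in the interior of $B'$, such that $\omega=1$ on $B''$. Put
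$$\chi(x)=c_0a\ell\,\omega(x)\{x_d/\ell-\tau(x_d/\ell)\}.$$
Then $|\chi|\le a\ell$, and the derivatives of $\chi$ up to order two are bounded by $C$. We have $\partial_d(m+\chi)\ge c_0a(\eta-C\ell)>0$, and $\partial_j(m+\chi)\ge c_0(1-Ca\ell)>0$ for $j<d$. On $B''$ the function $m+\chi$ is linear with gradient $q=c_0(1,\dots,1,a)$.

Place at least $cn$ disjoint boxes $S=\prod S_j$ with sides $G(q)/(Nq_j)$ in $B''$. This is possible because each has volume $1/n$ and sides at most $1/(Na)=o(1)$. Define
$$g_S(x)=\min_jq_j\operatorname{dist}(x_j,S_j^c),\qquad g_*=\sum_S\operatorname{sign}(\langle e,g_S\rangle)\,g_S.$$
Then $m+\chi+g_*$ is increasing and $|g_*|\le a^{1/d}/N$.

Consider the box concentric with $S$ whose sides are half as long. With probability at least $c$ it contains a design point, and on it $g_S\ge G(q)/(4N)$. Since the errors are normal, $E|\langle e,g_S\rangle|\ge ca^{1/d}/N$. Deleting the $i$th observation changes $\sum_S|\langle e,g_S\rangle|$ by at most $|e_i|a^{1/d}/N$. By the Efron–Stein inequality [see Boucheron et al. (2013), Theorem 3.1], this sum has variance at most $Cna^{2/d}/N^2$. Hence, for a constant $c_1>0$ and with probability tending to one,
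$$\langle e,g_*\rangle=\sum_S|\langle e,g_S\rangle|\ge c_1N^{d-1}a^{1/d}.\tag{5.7}$$

*The resulting distortion.* All partial derivatives of $m$ are at least $c_0\eta a=c_0\delta/\ell$, so Lemma 5.3(b) applies to $g=\chi+g_*$. Also $|\langle v,g_*\rangle|\le\delta N^{d-1}a^{1/d}$. From (5.6) and (5.7),
$$\langle r,\chi\rangle\le2\mathcal E(B,\delta)-\langle e,g_*\rangle+\langle v,g_*\rangle\le-\tfrac12c_1N^{d-1}a^{1/d}.$$
Apply Lemma 5.1 with $\xi_i=e_i\chi(X_i)/(a\ell)$ and with $\xi_i=\chi(X_i)/(a\ell)$. It shows that w.o.p. both $|\langle e,\chi\rangle|$ and $|\langle v,\chi\rangle-n\int\chi vf|$ are at most $C\lambda a\ell N^{d-1}$. Put
$$\bar\chi=\frac{\chi f}{a\ell},\qquad\rho=\frac{a^{1/d}}{Na\ell}\ge\frac{\ell^{1/d-2}}N.$$
By (4.2) we have $\lambda/N\le\ell_0\rho$. Since $v=e-r$, it follows that with probability tending to one
$$\int\bar\chi v\ge\tfrac14c_1\rho.\tag{5.8}$$

*Light smoothing.* Let $H\in\mathcal K$, let $\check H$ be its reflection, and put $\mu=\int|u|^2dH(u)$. Taylor's formula gives $|H*m-m|\le C\mu$ on $Q_0$, and
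$$\Big|\int\bar\chi\,(H*v-v)\Big|=\Big|\int(\check H*\bar\chi-\bar\chi)v\Big|\le\frac{C\mu}{a\ell}\sup_B|v|.\tag{5.9}$$
Since $\delta\le a\ell$, we obtain for all $H\in\mathcal K$
$$\int\bar\chi\,(H*\hat m-m)\ge\tfrac14c_1\rho-C\mu.\tag{5.10}$$

*Heavy smoothing.* Fix a smooth probability density $\psi$ with support in $[0.66,0.74]^d$, and put $\zeta=\check H*\psi$. The cubic terms in (4.1) contribute at least $c\mu$ to $\int\psi(H*m-m)$, and the linear terms contribute nothing. The staircase term is bounded by $2a$, and $|\zeta-\psi|\le C\mu$. Its contribution is therefore at most $Ca\mu$ in absolute value.

On $[0.55,0.85]^d$ the partial derivatives of $m$ lie between $c$ and $1$. Hence (5.2), with $h=0.05$, gives $|\langle r,\zeta/f\rangle|\le C\lambda N^{d-1}$. On $[0.65,0.75]^d$ the functions $\zeta/f$ and $v$ are differences of nonnegative increasing functions bounded by $C$, and so is their product. On $\Omega_n$ it follows that $|\int\zeta v|\le C\lambda/N$ for all $H$. Consequently
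$$\int\psi\,(H*\hat m-m)\ge c\mu-C\ell_0\rho.\tag{5.11}$$

The functions $\bar\chi$ and $\psi$ are bounded by $C$ and supported in $Q_0$. Adding a constant multiple of (5.11) to (5.10) eliminates $\mu$. For small $\ell_0$ this gives $\int_{Q_0}|H*\hat m-m|\ge c\rho$, simultaneously for all $H\in\mathcal K$. ∎

### 5.3 Proof of Theorem 3.1

(i) Fix $m\in\mathcal M$ and $x\in Q_0$. After relabelling, assume that $p_*=\partial_dm(x)$ is the smallest partial derivative at $x$. On $B(x,3h)$ each partial derivative differs from its value at $x$ by at most $3dh$. Note that $h^{4-1/d}\ge L^3/N$.

Suppose that $p_*\le6dh$. Apply Lemma 5.2(a) with $p=(1,\dots,1,9dh)$ and $\delta=h^2$. On $\Omega_n$ it gives $|v|\le h^2$ on $B(x,h)$, and hence $|\tilde m_h(x)-m(x)|\le Ch^2$.

Suppose that $p_*>6dh$. Then $\partial_jm\ge p_*/2$ for all $j$ and $\partial_dm\le2p_*$ on $B(x,3h)$. The pair $p=(1,\dots,1,2p_*)$, $\delta=hp_*/4$ is admissible. Apply Lemmas 5.2 and 5.3(b) with $B'=B(x,h)$, $B=B(x,2h)$ and $g=\pm cp_*h\varphi$, where $\varphi$ is given by (5.3). On $\Omega_n$,
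$$\frac{|\langle r,\varphi\rangle|}{nh^d}\le\frac{C\lambda p_*^{1/d-1}}{Nh}\le\frac{C\lambda h^{1/d-2}}N\le h^2.$$
By (5.4) and (5.5), $|\Delta_n(x)|\le2h^2$ w.o.p. Moreover,
$$E(\bar m_h(x)-m(x))^2\le C\big(h^4+(nh^d)^{-1}\big)\le Ch^4,$$
because $h\ge n^{-1/(d+4)}$. In both cases the mean squared error is at most $Ch^4$, uniformly in $m$ and $x$.

(ii) In Proposition 4.1 take the smallest permitted $\ell$. It is at most $\Lambda n^{-1/(4d-1)}$, so $n^{-1/d}\ell^{1/d-2}\ge\Lambda^{-1}n^{-2/(4d-1)}$. The assertion follows from the Cauchy–Schwarz inequality. ∎

### 5.4 Locally homogeneous models

For $h\asymp n^{-1/(d+4)}$, the bound (5.2) is not $o(\sqrt{nh^d})$ in any dimension $d\ge2$. We improve it under the following condition.

**Condition (C).** The functions $f$ and $\sigma$ lie between $1/A$ and $A$ and are constant on $B(x,1/A)\subset Q$. The function $m\in C^2(Q)$ satisfies
$$|m|\le A,\qquad1/A\le\partial_jm\le A,\qquad|\partial_i\partial_jm|\le A\kappa,$$
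where $1\le\kappa\le N^{1/4}$.

Put $b(m,x)=E[\hat m(x)-m(x)\mid X_1=x]$. Inequality (5.2) controls averages of $b$ over $x$. To pass to a single point we use diagonal linear maps of determinant one, which preserve both the order and the uniform distribution. This symmetry is familiar from the study of longest chains, as is the function $G$ [see Calder et al. (2014)].

**Lemma 5.4.** *Under (C), $|b(m,x)|\le\Lambda\kappa/N$.*

**Proof.** By reflecting predictors and responses it suffices to bound $b$ from above. Translate so that $x=0$ and $m(0)=0$. Put $p=\nabla m(0)$ and $k=8dA^3\kappa$. We write $py$ for the coordinatewise product and $\mathbf 1=(1,\dots,1)$.

*A comparison function.* Let $\Gamma$ be smooth on $\mathbb R^d$, with $\frac12\le\partial_j\Gamma\le2$ and
$$\Gamma(u)=d-d\,G(\mathbf 1-u)\quad\text{near }0.$$
Such a function is obtained by joining this expression to $\sum u_j$ with a cutoff on a small ball. Its Hessian at $0$ is $I-\mathbf 1\mathbf 1^T/d$. Hence, near $0$,
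$$\Gamma(u)\ge\sum u_j+\tfrac14|u|^2-\tfrac1{2d}\Big(\sum u_j\Big)^2.$$

Put $\vartheta(y)=k^{-1}\Gamma(kpy)$ and $W=\{y:|y|\le c/k\}$, where $c$ is small in terms of $A$ and $d$. For $z\in W$ define
$$\pi=G(\mathbf 1-kpz)\in[\tfrac12,2],\qquad P_z=\pi^{-1}\operatorname{diag}(\mathbf 1-kpz).$$
Then $\det P_z=1$. Direct calculation gives, for $y\in W$,
$$m_z(y):=\vartheta(z+P_zy)-\vartheta(z)=\frac\pi k\,\Gamma\Big(\frac{kpy}\pi\Big)\ge p\cdot y+\frac{k|y|^2}{8A^2}-k(p\cdot y)^2.$$
On the other hand, $|m(y)-p\cdot y|\le k|y|^2/(16A^2)$. For small $c$ it follows that on $W$
$$m_z(y)-m(y)\ge\frac{k|y|^2}{32A^2}-2k\,m(y)^2,\qquad2k|m(y)|\le\frac12.\tag{5.12}$$

*A coupling.* Condition on $X_1=0$. If $X_i\in W$, put $X_i'=z+P_zX_i$. Otherwise draw $X_i'$ independently from $f$ conditioned on the complement of $z+P_zW$. The sets $W$ and $z+P_zW$ have equal volume and lie in the cube on which $f$ and $\sigma$ are constant. Thus $(X_i')$ is a sample from $f$ conditioned on $X_1'=z$.

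Let $\hat\vartheta$ be the isotonic fit to the responses $\vartheta(X_i')+\sigma(X_i')\varepsilon_i$, with residuals $r_i'$. Put $\hat m_z(y)=\hat\vartheta(z+P_zy)-\vartheta(z)$. By Lemma 5.2(a), w.o.p. both $|\hat m-m|$ and $|\hat m_z-m_z|$ are at most $\delta_0$ on $W$. We work on this event and consider
$$J=\{i:\ X_i\in W,\ \hat m(X_i)\ge\hat m(0),\ \hat m_z(X_i)\le\hat m_z(0)\}.$$
This set contains $1$. For $i\in J$ we have $m(X_i)\ge-2\delta_0$ and $m_z(X_i)\le2\delta_0$. By (5.12),
$$|m(X_i)|\le4\delta_0,\qquad|X_i|\le C\sqrt{\delta_0/k},\qquad m(X_i)-m_z(X_i)\le32k\delta_0^2.\tag{5.13}$$

Since $k\delta_0\to0$, these points have distance at least $c/(2k)$ from $\partial W$. Between such a point and any comparable point of $\partial W$, both $m$ and $m_z$ change by at least $c/(4Ak)>2\delta_0$. Hence neither fit takes the same value at a point indexed by $J$ and at a comparable design point outside its window.

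Now let $i\in J$, $X_j\le X_i$ and $\hat m(X_j)=\hat m(X_i)$. Then $X_j\in W$, and monotonicity of $\hat m_z$ gives $j\in J$. The fitted values of $\hat m$ on $J$ can therefore be lowered by a small common amount without violating monotonicity. By (5.1), $\sum_Jr_i\ge0$. In the same way the fitted values of $\hat\vartheta$ on $J$ can be raised, so $\sum_Jr_i'\le0$. For $i\in J$, (5.13) gives
$$r_i-r_i'=(m-m_z)(X_i)-(\hat m-\hat m_z)(X_i)\le32k\delta_0^2-\big(\hat m(0)-\hat m_z(0)\big).$$
Consequently $\hat m(0)\le\hat m_z(0)+32k\delta_0^2$. Taking expectations, we find
$$b(m,0)\le b(\vartheta,z)+Ck\delta_0^2\qquad\text{for all }z\in W.\tag{5.14}$$

*Averaging.* Let $\varphi(z)=(1-k|z|/c)_+$. In the unconditioned model with regression function $\vartheta$, inequality (5.2) with $h=c/k$ gives
$$n\int\varphi(z)f(z)\,b(\vartheta,z)\,dz=-E\langle r,\varphi\rangle\le C\lambda(N/k)^{d-1}.$$
Since $\int\varphi f\asymp k^{-d}$, averaging (5.14) yields $b(m,0)\le C\lambda k/N+Ck\delta_0^2\le\Lambda\kappa/N$. ∎

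By convexity, this bound on the bias also controls the fluctuations of the residuals.

**Lemma 5.5.** *Assume (C) and $N^{-1/2}\le h\le1/(2A^2\kappa)$. Let $\varphi\in C^2$ have support in $B(x,h)$, and let its partial derivatives of order $j=0,1,2$ be bounded by $Ah^{-j}$. Then*
$$E\Big(\frac{\langle r,\varphi\rangle}{nh^d}\Big)^2\le\Lambda\Big(\frac{\kappa^2}{N^2}+\frac1{Nnh^{d+2}}\Big).$$

**Proof.** Put $s=\kappa h^2$ and $M=2A+1$. For $|t|\le s$, the function $m+t\varphi$ satisfies (C), with $2A$ in place of $A$, at every point of $B(x,h)$.

Let $\mathcal C\subset\mathbb R^n$ be the closed convex set of vectors $(g(X_i))_i$ with $g$ increasing and $|g|\le M$. Let $\Pi$ be the projection onto $\mathcal C$. It is obtained by truncating the isotonic fit at $\pm M$; this follows from (5.1), because the residuals sum to zero on each level set of the fit. Define
$$Z^t=Z+t\varphi,\qquad r^t=Z^t-\Pi Z^t,\qquad D(t)=\tfrac12|r^t|^2,\qquad R(t)=\langle r^t,\varphi\rangle.$$
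By Lemma 5.2(a), w.o.p. the truncation has no effect on $B(x,h)$. Thus $R(0)=\langle r,\varphi\rangle$ w.o.p., and Lemma 5.4 gives
$$|ER(t)|\le\Lambda\kappa nh^d/N,\qquad|t|\le s.\tag{5.15}$$
The function $D$ is convex with derivative $R$. The difference quotients $F_t=(D(t)-D(0))/t$ therefore satisfy
$$R(-s)\le F_{-s}\le R(0)\le F_s\le R(s).\tag{5.16}$$

Fix $t=\pm s$. Let $D^{(i)}$ and $F_t^{(i)}$ be computed without the $i$th observation. Regard $\Psi=F_t-F_t^{(i)}$ as a function of $\varepsilon_i$, with all other variables fixed. Its derivative is $\sigma(X_i)(r_i^t-r_i^0)/t$.

Each of the differences $D(t)-D^{(i)}(t)$ and $D(0)-D^{(i)}(0)$ is nonnegative. Each vanishes when the $i$th response equals the value at $X_i$ of a bounded optimal fit to the other observations, and this happens for some $|\varepsilon_i|\le2MA$. By continuity, $\Psi$ has a zero in $[-2MA,2MA]$.

For a function with such a zero and a standard normal $\varepsilon$,
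$$E\Psi(\varepsilon)^2\le CE\Psi'(\varepsilon)^2.$$
To see this, let $\phi$ be the normal density. We have $(\Psi(y)-\Psi(0))^2\le|y|\,|\int_0^y\Psi'^2|$ and $\int_u^\infty y\phi(y)\,dy=\phi(u)$. Fubini's theorem gives $E(\Psi(\varepsilon)-\Psi(0))^2\le E\Psi'(\varepsilon)^2$. Moreover $\Psi(0)^2\le2MA\,E\Psi'(\varepsilon)^2/\phi(2MA)$.

The Efron–Stein inequality now yields
$$\operatorname{Var}F_t\le\sum_iE\big(F_t-F_t^{(i)}\big)^2\le\frac C{t^2}E|r^t-r^0|^2.$$
For a projection onto a convex set, $\langle r^t-r^0,\Pi Z^t-\Pi Z^0\rangle\ge0$. Hence $|r^t-r^0|^2\le t(R(t)-R(0))$, and (5.15) gives
$$\operatorname{Var}F_t\le\Lambda nh^{d-2}/N.$$
By (5.15) and (5.16) we also have $|EF_t|\le\Lambda\kappa nh^d/N$. Finally, (5.16) shows that $R(0)^2\le F_s^2+F_{-s}^2$, and the assertion follows. ∎

Suppose now that $\sigma$ is constant, the predictors are independent and $m$ is regular. Transforming each predictor by its distribution function makes the design uniform and leaves the residuals unchanged. It also preserves the regularity of $m$ and, up to constants, the support size and derivative bounds of the function (5.3). Lemma 5.5 with $\kappa=1$, together with (5.4), (5.5) and Lemma 5.2(a), gives for $N^{-1/2}\le h\to0$ and every $d\ge2$
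$$\sup_{x\in Q_0}E\Delta_n^2(x)\le\Lambda\Big(\frac1{N^2}+\frac1{Nnh^{d+2}}\Big).\tag{5.17}$$

### 5.5 Proof of Theorem 3.3

In case (b), (5.17) gives $nh^3E\Delta_n^2(x)\le\Lambda(n^{-2/21}+n^{-1/21})\to0$, uniformly on $Q_0$.

In case (a) we have $N=\sqrt n$ and $h\asymp N^{-1/3}$. Fix $x\in Q_0$, let $\varphi$ be given by (5.3), and put $R=\langle r,\varphi\rangle$. We compare the model with one that satisfies (C).

Let $f^*$ be a density, bounded away from $0$ and $\infty$, which equals $f(x)$ on a square of fixed small size centred at $x$. Couple each $X_i$ maximally with a variable $X_i^*$ of density $f^*$, independently over $i$ and independently of the errors. For $S\subset B'=B(x,h)$ we then have
$$P(X_i\ne X_i^*,\,X_i\in S)+P(X_i\ne X_i^*,\,X_i^*\in S)=\int_S|f-f^*|\le Ch|S|.\tag{5.18}$$
Put $\kappa=N^{1/4}$, $t=\pm\kappa h^2$, $m^*=m+t\varphi$ and $e_i^*=\sigma(x)\varepsilon_i$. A star marks quantities computed from the responses $m^*(X_i^*)+e_i^*$. Since $\kappa h\to0$, this model satisfies (C) for some fixed $A$. By Lemma 5.5, $R^*=\langle r^*,\varphi\rangle^*$ satisfies
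$$E(R^*)^2\le\Lambda N^{7/6}.\tag{5.19}$$

Enlarge $A$ so that also $1/A\le\partial_jm\le A$, and let $B=B(x,h+2A\delta_0)$. W.o.p. both $|v|$ and $|v^*|$ are at most $\delta_0$ on $B$. Since $m=m^*$ on $\partial B'$, Lemma 5.3(a) applies to each model, with $w'$ equal to the fit in the other model. The set $B\setminus B'$ consists of four rectangles of total area $O(h\delta_0)$. By Lemmas 5.1 and 5.2(b), both resulting bounds are w.o.p. at most
$$C(\lambda N+n\delta_0^2)h\delta_0\le\Lambda N^{1/6}.$$
Write $\hat m^*-\hat m=t\varphi+u$ with $u=v^*-v$. Adding the two inequalities gives
$$t(R-R^*)\le\Lambda N^{1/6}+\langle r^*,u\rangle^*_{B'}-\langle r,u\rangle_{B'}.\tag{5.20}$$

An index with $X_i=X_i^*\in B'$ contributes $(e_i^*-e_i)u(X_i)-u(X_i)^2$ to the last two terms. Apply the remark following Lemma 5.2 to $v$ and $v^*$, with
$$\xi_i=h^{-1}(e_i^*-e_i)I\{X_i=X_i^*\in B'\},\qquad\nu=n.$$
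The moment condition holds because $\sigma$ is Lipschitz. W.o.p. these indices contribute at most $C\lambda Nh^3\le\Lambda$ in total.

For the indices with $X_i\ne X_i^*$, (5.18) allows us to use the same remark with $\nu=nh$. The terms containing $e_i$ or $e_i^*$ contribute at most $C\lambda\sqrt{nh}\,h^2\le\Lambda N^{1/6}$ w.o.p. Each remaining term is at most $2\delta_0^2$, and w.o.p. there are at most $Cnh^3$ of them. Their sum is at most $\Lambda$.

Thus the right side of (5.20) is at most $\Lambda N^{1/6}$ w.o.p. We have $|t|\asymp N^{-5/12}$. Using both signs of $t$ together with (5.19), we get $ER^2\le\Lambda N^{7/6}$. By (5.4) and (5.5),
$$\sup_{x\in Q_0}nh^2E\Delta_n^2(x)\le\Lambda n^{-1/12}\to0.$$

In both cases the limit distribution is that of $\bar m_h(x)$. It follows from (2.2) by Taylor's formula and Lyapunov's theorem. ∎

### 5.6 Proof of Theorem 3.4

(i) For $d\ge4$ we have $\lambda=1$, so $\eta$ in Proposition 4.1 is a constant. Fix $\ell\le\ell_0\eta$ with $1/(5\ell)\in\mathbb N$. Then (4.2) holds for large $n$, and (4.1) is a regular function which does not depend on $n$. The second inequality follows from Proposition 4.1 and the Cauchy–Schwarz inequality.

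For the first inequality, note that $h^2=O(1/N)$ because $d\ge4$. With $B=[0.2,0.4]^d$, Lemma 5.2(a) gives $\sup_B|v|\le\delta_0\to0$ w.o.p. By (5.8) and (5.9), with probability tending to one,
$$\int\bar\chi\,(K_h*v)\ge\tfrac18c_1\rho\ge c/N.$$
The integral of $\bar\chi$ against the random sum in (2.2) has mean zero and variance $O(1/n)$, so it is $o_p(1/N)$. Hence $\int\bar\chi\,\Delta_n\ge c/(2N)$ with probability tending to one. The Cauchy–Schwarz inequality completes the proof of (i).

(ii) For $h=N^{-1/2}$ and $d\ge4$ we have $h^4=N^{-2}$ and $(nh^d)^{-1}=N^{-d/2}\le N^{-2}$. Thus $E(\bar m_h(x)-m(x))^2\le CN^{-2}$, and (5.17) gives $E\Delta_n^2(x)\le\Lambda N^{-2}$, uniformly on $Q_0$. ∎

## References

Banerjee, M., Durot, C., and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, 47:720–757.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

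Calder, J., Esedoḡlu, S., and Hero, A. O. (2014). A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. *SIAM J. Math. Anal.*, 46:603–638.

Chatterjee, S., Guntuboyina, A., and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli*, 24:1072–1100.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96:559–575.

Dai, R., Song, H., Barber, R. F., and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Stat.*, 14:801–834.

Dette, H. and Scheder, R. (2006). Strictly monotone and smooth nonparametric regression for two or more variables. *Canad. J. Statist.*, 34:535–561. Numbered items refer to the preprint of June 2005.

Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd edition. Cambridge University Press, Cambridge.

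Fokianos, K., Leucht, A., and Neumann, M. H. (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Trans. Inform. Theory*, 66:6389–6402.

Friedman, J. and Tibshirani, R. (1984). The monotone smoothing of scatterplots. *Technometrics*, 26:243–250.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press, Cambridge.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.*, 47:2440–2471.

Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.*, 48:3251–3282.

Kuosmanen, T., Monge, J. F., Ruiz, J. L., and Zhou, X. (2026). Piece-wise linear isotonic regression. arXiv:2605.14943.

Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.*, 19:724–740.

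Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.*, 16:741–750.

Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley, Chichester.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.*, 22:1346–1370.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053.

Westling, T., van der Laan, M. J., and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.*, 14:3032–3069.
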